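# A Semicircle Law for the Multipliers in Augmented Lagrangian SPSA

Claude

*Autonomous unpublished manuscript*

We determine the asymptotic behavior of the multiplier estimates in augmented Lagrangian SPSA, where a full multiplier step, clipped to $[0,M]$, accompanies every noisy gradient step. We assume a smooth strongly convex cost, smooth convex constraints that are nondegenerate at the solution, true multipliers below $M$, iterates confined to a compact set, and noise with positive variance and all moments. The gain, perturbation size and penalty parameter have orders $n^{-\alpha}$, $n^{-\gamma}$ and $n^{\eta}$, with $\eta\ge0$ and $\alpha\le\min\{1,6\gamma\}$ (and a large enough gain constant if $\alpha=1$). If $\alpha-\eta>4\gamma$, the active multipliers and rescaled constraint values become uniformly distributed on an explicit convex body that does not depend on the noise level. With one active constraint, the multiplier obeys a semicircle law. If $2\gamma<\alpha-\eta<4\gamma$, each active multiplier equals $0$ or $M$ with probability tending to one. In both cases the parameter estimates converge almost surely and the multiplier estimates do not.

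## 1 Introduction

We consider the problem

$$\min_{\theta\in\mathbb R^d}L(\theta)\quad\text{subject to}\quad q_j(\theta)\le0,\quad j=1,\dots,s,\tag{1}$$

where the constraints are known and $L$ is observed only with noise. Write $\theta^*$ for the solution and $\lambda^*$ for its Lagrange multiplier.

Wang and Spall [1] solve (1) by combining penalty functions with simultaneous perturbation stochastic approximation (SPSA) [2]. Their augmented Lagrangian variant has an unusual feature. The classical method of multipliers [3] adds $r_nq(\theta_n)$ to the multiplier estimate $\lambda_n$ after an inner minimization, where $r_n$ is the penalty parameter. In [1] the same full step is taken after a single noisy iteration with vanishing gain. The convergence theory there needs only that $\lambda_n$ be bounded, although it is stated that $\lambda_n$ will be close to $\lambda^*$ for large $n$. We ask what $\lambda_n$ actually does.

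Existing results do not appear to cover this question. The Lagrangian algorithms of Kushner and Clark [4] use vanishing multiplier steps. Liu et al. [5] retain the classical multiplier step, but use variance-reduced gradients and study complexity. Gaussian limits are known for stochastic sequential quadratic programming [6]; see [7] for inference in the derivative-free setting. They are also known for two-time-scale recursions whose fast part is stable by itself [8], a hypothesis that fails here.

Closer in mechanism are several results on rotational dynamics. Singh, Kearns and Mansour [9] showed that deterministic projected gradient play in $2\times2$ games can settle on an ellipse tangent to the boundary. Noisy gradient play in an unconstrained bilinear game can have no invariant distribution [10], while stochastic extragradient with suitable steps has a Gaussian limit [11]. With one constraint, our rescaled recursion is a discrete analogue of the noisy elasto-plastic oscillator. Bensoussan and Turi [12] characterized the invariant measure of that oscillator by a partial differential equation. Our proof uses the classical idea of averaging over a fast rotation [13] and Tanaka's estimates for reflection in convex sets [14].

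Under conditions (C.1–C.4) below, we prove that $\theta_n$ and the running mean of $\lambda_n$ are consistent. When $\alpha-\eta>4\gamma$, which holds for the gains used in [1], we find the limit law of $\lambda_n$ for any number of active constraints. It is non-Gaussian, it is the same for every positive noise variance, and it can depend on rational relations among the singular values of the constraint Jacobian. We also show that the threshold $4\gamma$ is sharp. To our knowledge, neither the limit law nor the threshold has appeared before.

## 2 The Augmented Lagrangian SPSA Algorithm

### 2.1 *The Multiplier Update*

Let $q=(q_1,\dots,q_s)^T$ and let $Q_n$ be its Jacobian at $\theta_n$. Write $\pi_C$ for Euclidean projection onto $C$ and $[\,\cdot\,]_+$ for the componentwise positive part. Starting from $\theta_1\in\Theta$ and $\lambda_1\in[0,M]^s$, the algorithm is

$$\begin{aligned}
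\lambda_{n+1}&=\pi_{[0,M]^s}\big(\lambda_n+r_nq(\theta_n)\big),\\
\mu_n&=[\lambda_{n+\iota}+r_nq(\theta_n)]_+,\\
\theta_{n+1}&=\pi_\Theta\big(\theta_n-a_n\hat g_n-a_nQ_n^T\mu_n\big).
\end{aligned}\tag{2}$$

The gradient estimate has components

$$\hat g_{ni}=\frac{L(\theta_n+c_n\Delta_n)-L(\theta_n-c_n\Delta_n)+\epsilon_n}{2c_n\Delta_{ni}},$$

where $\Delta_n$ is a random perturbation and $\epsilon_n$ is the difference of the two measurement errors.

These are equations (7), (8), (14) and (15) of [1], with the following conventions. Equation (15) there is introduced to keep $\lambda_n$ bounded, so we read its printed maximum as clipping to $[0,M]$. The fixed index $\iota\in\{0,1\}$ covers both possible orders of the two updates. Finally, we add a projection onto a compact convex set $\Theta$. It will act only finitely often.

### 2.2 *Scaled Variables and the Limit Set*

Number the constraints active at $\theta^*$ as $1,\dots,m$, and let a superscript $\circ$ select these components. Let $A$ and $A_n$ be the Jacobians of $q^\circ$ at $\theta^*$ and $\theta_n$. We shall assume that $A$ has rank $m$ and that

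$$R_j\triangleq\min\{\lambda_j^*,\,M-\lambda_j^*\}>0,\qquad j\le m.$$

Set $\Omega=(AA^T)^{1/2}$ and $h_n=\sqrt{a_nr_n}$, and define

$$X_n=\sqrt{r_n/a_n}\;\Omega^{-1}q^\circ(\theta_n),\qquad Y_n=(\lambda_n-\lambda^*)^\circ,\qquad Z_n=(X_n,Y_n).$$

With $B=\prod_{j\le m}[-\lambda_j^*,M-\lambda_j^*]$, the multiplier update reads

$$Y_{n+1}=\pi_B(Y_n+h_n\Omega X_n).\tag{3}$$

We will see that $X_n$ has drift approximately $-h_n\Omega Y_n$. Thus $Z_n$ approximately follows the rotation $e^{tJ}$, subject to remaining in $D$, where

$$J=\begin{pmatrix}0&-\Omega\\ \Omega&0\end{pmatrix},\qquad D=\mathbb R^m\times B.$$

The points whose entire orbit avoids clipping form the set

$$K\triangleq\bigcap_{t\in\mathbb R}e^{-tJ}D=\{(x,y):\ \sin(t\Omega)x+\cos(t\Omega)y\in B\ \text{ for all }t\}.\tag{4}$$

This set is closed, convex and invariant under $e^{tJ}$. It contains the ball about $0$ of radius $\rho=\min_jR_j$. It lies in a ball about $0$ of some finite radius $\bar\rho$, because the time average of $|\sin(t\Omega)x+\cos(t\Omega)y|^2$ is $(|x|^2+|y|^2)/2$.

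## 3 Convergence and Asymptotic Uniformity

### 3.1 *Convergence Theorem*

Let $\mathcal F_n$ be the history before the $n$th perturbation is drawn. We make the following assumptions.

**(C.1)** $L$ is $C^3$ and $\kappa$-strongly convex. Each $q_j$ is $C^2$ and convex. The compact convex set $\Theta$ contains $\theta^*$ in its interior.

**(C.2)** $m\ge1$, $A$ has rank $m$, and $0<\lambda_j^*<M$ for $j\le m$.

**(C.3)** $\Delta_n$ is independent of $\mathcal F_n$. Its components are i.i.d. with a fixed symmetric law, and are bounded and bounded away from zero. Given $\mathcal F_n$ and $\Delta_n$, the noise $\epsilon_n$ has mean zero, variance $\sigma^2>0$, and absolute moments of each order bounded by constants.

**(C.4)** $a_n=a(n+n_0)^{-\alpha}$, $c_n=cn^{-\gamma}$ and $r_n=rn^\eta$, where $a,c,r,\gamma>0$, $n_0,\eta\ge0$, $\alpha\le\min\{1,6\gamma\}$ and $\alpha-\eta>2\gamma$. If $\alpha=1$, then $\kappa a>1$.

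The condition $\alpha\le6\gamma$ is the bias condition in the asymptotic normality result of [2], and $\alpha-\eta>2\gamma$ is the condition $\beta>0$ of [1]. They give

$$c_n^4\le Ca_n/c_n^2,\qquad a_nr_n/c_n^2\to0.\tag{5}$$

Here and below $C$ denotes a constant that may change from line to line.

Write $e_n=\theta_n-\theta^*$ and $\hat g_n=\nabla L(\theta_n)+b_n+\xi_n$, with $E[\xi_n|\mathcal F_n]=0$. Taylor expansion as in [2] gives

$$|b_n|\le Cc_n^2,\qquad E[|\xi_n|^p|\mathcal F_n]\le C_pc_n^{-p},\qquad c_n^2E[\xi_n\xi_n^T|\mathcal F_n]=\bar\sigma^2I+O(c_n),\tag{6}$$

where $\bar\sigma^2=\sigma^2E[\Delta_{11}^{-2}]/4$.

**THEOREM 3.1** *Suppose that (C.1–C.4) hold.*

*(i) For every $p<\infty$, $\|e_n\|_{L^p}\le C_p\sqrt{a_n}/c_n$. Moreover, $\theta_n\to\theta^*$ almost surely.*

*(ii) $\sup_nE|\mu_n|^2<\infty$.*

*(iii) $n^{-1}\sum_{k\le n}\lambda_k\to\lambda^*$ in probability.*

*Proof* (i) Put $w_n=\mu_n-\lambda_{n+1}$. For either value of $\iota$, $w_{nj}$ lies between $0$ and $r_nq_j(\theta_n)$. Hence

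$$w_n^Tq(\theta_n)\ge|w_n|^2/r_n.$$

The variational inequality for the projection defining $\lambda_{n+1}$ gives

$$2r_n(\lambda_{n+1}-\lambda^*)^Tq(\theta_n)\ge|\lambda_{n+1}-\lambda^*|^2-|\lambda_n-\lambda^*|^2.$$

Both $L$ and $L+\lambda^{*T}q$ are $\kappa$-strongly convex, and the latter is minimized at $\theta^*$. Therefore $e_n^T\nabla L(\theta_n)\ge\kappa|e_n|^2-\lambda^{*T}q(\theta_n)$. Convexity of the constraints gives $e_n^TQ_n^T\mu_n\ge\mu_n^Tq(\theta_n)$.

Define

$$V_n=|e_n|^2+\frac{a_n}{r_n}|\lambda_n-\lambda^*|^2.$$

Expand $|e_{n+1}|^2$ using these four inequalities and the nonexpansiveness of $\pi_\Theta$. By (5), the bias contributes at most $\kappa a_n|e_n|^2+Ca_n^2/c_n^2$. The squared step is at most $Ca_n^2(1+|\hat g_n|^2+|w_n|^2)$. Since $a_nr_n\to0$, $a_n/r_n$ decreases, and $\lambda_n$ is bounded, we obtain for large $n$

$$V_{n+1}+\frac{a_n}{r_n}|w_n|^2\le(1-\kappa a_n)V_n-2a_ne_n^T\xi_n+Ca_n^2\big(c_n^{-2}+|\hat g_n|^2\big).\tag{7}$$

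Rio's inequality [15] states that $\|U+U'\|_p^2\le\|U\|_p^2+(p-1)\|U'\|_p^2$ when $p\ge2$ and $E[U'|U]=0$. Apply it to the first two terms on the right of (7), using $\|e_n^T\xi_n\|_p^2\le C\|V_n\|_p/c_n^2$. This yields

$$\|V_{n+1}\|_p\le(1-\kappa a_n)\|V_n\|_p+Ca_n^2/c_n^2.$$

By (C.4) and induction, $\|V_n\|_p\le Ca_n/c_n^2$. The Borel–Cantelli lemma then shows that almost surely, for every $\varepsilon>0$,

$$|e_n|=O(n^\varepsilon\sqrt{a_n}/c_n),\qquad|\hat g_n|=O(n^\varepsilon/c_n).\tag{8}$$

This proves (i).

Since $|\mu_n|\le Cr_n$, the unprojected steps tend to zero. Also, for $j>m$, $q_j(\theta_n)$ eventually stays below a negative constant. Thus almost surely, for all large $n$,

$$\pi_\Theta\text{ is inactive, and }\lambda_{nj}=\mu_{nj}=0\text{ for }j>m.\tag{9}$$

(ii) This is immediate if $\eta=0$, so let $\eta>0$. Let $F$ be the feasible part of $\Theta$. By (C.1) and (C.2), $\Theta$ contains a strictly feasible point. Moving toward it shows that $\operatorname{dist}(\theta,F)\le C|[q(\theta)]_+|$ on $\Theta$. A reverse inequality holds by Lipschitz continuity. From (2),

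$$\mu_n^Tq(\theta_n)\ge r_n|[q(\theta_n)]_+|^2-\frac{sM^2}{4r_n},\qquad|\mu_n|\le C+r_n|[q(\theta_n)]_+|.$$

Let $\bar\theta_n=\pi_F(\theta_n)$ and $H_n=|\theta_n-\bar\theta_n|^2$. Expand the bound $H_{n+1}\le|\theta_{n+1}-\bar\theta_n|^2$ and use $(\theta_n-\bar\theta_n)^TQ_n^T\mu_n\ge\mu_n^Tq(\theta_n)$. For large $n$ and some $c_0>0$,

$$\begin{aligned}
E[H_{n+1}|\mathcal F_n]&\le H_n+Ca_n\sqrt{H_n}-a_nr_n|[q(\theta_n)]_+|^2+C\frac{a_n}{r_n}+C\frac{a_n^2}{c_n^2}\\
&\le(1-c_0a_nr_n)H_n+C\frac{a_n}{r_n}.
\end{aligned}$$

Since $\alpha-\eta<1$, induction gives $EH_n\le Cr_n^{-2}$, which proves (ii).

(iii) By (9), eventually

$$(e_k-e_{k+1})/a_k=\nabla L(\theta_k)+b_k+\xi_k+A_k^T\mu_k^\circ.$$

Average over $k\le n$. The left side tends to zero by summation by parts, since $e_k\to0$ and $1/a_n=O(n)$. The average of $\xi_k$ tends to zero in $L^2$, since $2\gamma<1$. The average of $|e_k||\mu_k|$ tends to zero in $L^1$ by (i) and (ii). Because $\nabla L(\theta^*)=-A^T\lambda^{*\circ}$ and $A$ has full rank, the average of $\mu_k$ tends to $\lambda^*$ in probability.

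Finally, take expectations in (7) and sum over $n\le k<2n$. This gives

$$n^{-1}\sum_{n\le k<2n}E|w_k|^2\le Ca_nr_n/c_n^2\to0.$$

So the average of $\lambda_{k+1}=\mu_k-w_k$ has the same limit. $\square$

### 3.2 *Projections onto Rotating Sets*

In a frame that rotates with $e^{tJ}$, the drift of $Z_n$ disappears and the set $D$ moves. We therefore study deterministic recursions of the form

$$W_{k+1}=\pi_{C_{k+1}}(W_k+v_k),\tag{10}$$

where each $C_k$ is closed, convex and contains $K$. Write $\phi_k=W_k+v_k-W_{k+1}$ for the correction made by the projection. Then

$$(W_{k+1}-z)^T\phi_k\ge0\quad\text{for all }z\in K,\qquad\text{and hence}\qquad W_{k+1}^T\phi_k\ge\rho|\phi_k|.\tag{11}$$

**LEMMA 3.2** *Fix $i\le k$. Put $U_l=\sum_{i\le l'<l}v_{l'}$, $\delta=\max_{i\le l\le k}|U_l|$ and $\Phi=\sum_{i\le l<k}|\phi_l|$. If $\delta\le\rho/2$, then*

*(a) $\rho\Phi\le|W_i|^2$ and $|W_k|\le(|W_i|^2-\rho\Phi)^{1/2}+\delta$;*

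*(b) $\operatorname{dist}(W_k,K)\le\operatorname{dist}(W_i,K)+\delta+|W_i|\sqrt{2\delta/\rho}$.*

*Proof* Let $\tilde W_l=W_l-U_l$, so that $\tilde W_{l+1}=\tilde W_l-\phi_l$. For any $z$,

$$|\tilde W_{l+1}-z|^2\le|\tilde W_l-z|^2-2(W_{l+1}-z)^T\phi_l+2\delta|\phi_l|.$$

Sum over $l$ and use (11). The choice $z=0$ gives (a). The choice $z=\pi_K(W_i)$, together with the bound on $\Phi$, gives (b). $\square$

Put $t_n=\sum_{k<n}h_k$. By (C.4), $h_n\to0$ and $t_n\to\infty$.

**PROPOSITION 3.3** *Let $C_k=e^{-t_kJ}D$. Suppose that, for every $T$,*

$$\max_{k\ge n:\ t_k-t_n\le T}\Big|\sum_{n\le l<k}v_l\Big|\to0\qquad(n\to\infty).\tag{12}$$

*Then $\operatorname{dist}(W_n,K)\to0$.*

*Proof* Let $N_D$ and $N_K$ be the Minkowski functionals of $D$ and $K$. Both are $1/\rho$-Lipschitz, and

$$N_K(z)=\sup_tN_D(e^{tJ}z)\ge|z|/\bar\rho.$$

Fix $\varepsilon\in(0,1)$. The closure of $\{e^{tJ}\}$ is a compact group. By compactness and translation, any sufficiently long time interval supplies a net of prescribed fineness in this group. Since $h_n\to0$, we can therefore choose $T$ so that, for all large $n$ and all $z$,

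$$\max_{n<l\le n'}N_D(e^{t_lJ}z)\ge N_K(z)/(1+\varepsilon),$$

where $n'$ is the first index with $t_{n'}\ge t_n+T$.

Take $\delta$ and $\Phi$ as in Lemma 3.2 on the window $[n,n']$. For $n<l\le n'$ we have $W_l\in C_l$ and $|W_l-W_n|\le\Phi+\delta$. Thus

$$N_K(W_n)/(1+\varepsilon)\le1+(\Phi+\delta)/\rho.$$

If $N_K(W_n)\ge(1+\varepsilon)^2$, this implies $\Phi+\delta\ge\varepsilon\rho|W_n|/(4\bar\rho)$. In this case $|W_n|\ge\rho$, and $\delta\to0$ by (12). Lemma 3.2(a) then gives, for large $n$,

$$|W_{n'}|\le|W_n|-\frac{\rho\Phi}{2|W_n|}+\delta\le|W_n|-c_\varepsilon,\tag{13}$$

with a constant $c_\varepsilon>0$. If instead $N_K(W_n)<(1+\varepsilon)^2$, then $|W_n|\le4\bar\rho$ and $\operatorname{dist}(W_n,K)\le3\varepsilon\bar\rho$. In both cases $|W_l|\le|W_n|+\delta$ throughout the window.

Iterating over consecutive windows shows that $W_n$ is bounded. Hence (13) can hold for only a bounded number of windows in a row. Every large index is therefore preceded, within a bounded amount of $t$-time, by an index at which the distance to $K$ is at most $3\varepsilon\bar\rho$. Lemma 3.2(b) and (12) give $\limsup_n\operatorname{dist}(W_n,K)\le3\varepsilon\bar\rho$. $\square$

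We next use two known facts about a bounded convex set $K$ with nonempty interior.

- For $z\in K$ and a continuous path $U$ with $U(0)=0$, there is a unique continuous $K$-valued path $x=z+U-\Lambda$ such that $\Lambda(0)=0$, $\Lambda$ has locally bounded variation, and $d\Lambda(\tau)$ is an outward normal to $K$ at $x(\tau)$ [14]. We write $x=\Gamma(z,U)$.
- If $U$ is Brownian motion with covariance a positive multiple of $I$, then $x$ is normally reflected Brownian motion. As $T\to\infty$, the law of $x(T)$ tends to the uniform law on $K$ in total variation, uniformly in $z$ [16, 17].

**PROPOSITION 3.4** *Consider a sequence of finite recursions of the form (10). Place the steps of the $n$th recursion at distinct times in $(0,T]$, and let $W^n$ and $U^n$ be its right-continuous state and cumulative input. Suppose that $W^n(0)\to z$, that $U^n$ converges uniformly to a continuous $U$, and that $\sup_\tau\operatorname{dist}(W^n(\tau),K)\to0$. Then $W^n\to\Gamma(z,U)$ uniformly.*

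*Proof* The paths $W^n$ are uniformly bounded. Divide $[0,T]$ into finitely many intervals on which $U$ oscillates by less than $\rho/4$. Lemma 3.2(a) shows that the cumulative corrections $\Lambda^n$ have uniformly bounded variation.

Let $x=\Gamma(z,U)$, $f=U^n-U$ and

$$y=W^n-x-f=W^n(0)-z+\Lambda-\Lambda^n.$$

Since $y$ is right-continuous and of bounded variation,

$$|y(\tau)|^2\le|y(0)|^2+2\int_{(0,\tau]}y^T(d\Lambda-d\Lambda^n).$$

By (11), $(W^n-x)^Td\Lambda^n\ge0$. Because $d\Lambda$ is an outward normal, $(W^n-x)^Td\Lambda\le\operatorname{dist}(W^n,K)\,|d\Lambda|$. Hence

$$\sup|y|^2\le|y(0)|^2+2\sup\operatorname{dist}(W^n,K)\operatorname{TV}(\Lambda)+2\sup|f|\,\big(\operatorname{TV}(\Lambda)+\operatorname{TV}(\Lambda^n)\big),$$

where $\operatorname{TV}$ denotes total variation on $[0,T]$. The right side tends to zero. $\square$

### 3.3 *Asymptotic Uniformity*

**THEOREM 3.5** *Suppose that (C.1–C.4) hold and $\alpha-\eta>4\gamma$. Then*

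$$\Big(\sqrt{r_n/a_n}\;\Omega^{-1}q^\circ(\theta_n),\ (\lambda_n-\lambda^*)^\circ\Big)\ \xrightarrow{\ dist\ }\ \operatorname{Uniform}(K).$$

*Almost surely, this sequence is bounded and its set of limit points is exactly $K$.*

*Proof* The extra assumption says that $h_n/c_n^2$ tends to zero as a power of $n$.

*Linearization.* We have $\eta<\alpha-4\gamma\le\alpha/2-\gamma$. By (8), almost surely

$$h_n|X_n|\le Cr_n|e_n|\to0,\qquad\frac{|X_n|}{nh_n}\le\frac{C|e_n|}{na_n}\to0.\tag{14}$$

In particular, $(\mu_n-\lambda^*)^\circ=Y_n+O(h_n|X_n|)$ is bounded. Use (9), the identity $\nabla L(\theta^*)=-A^T\lambda^{*\circ}$, and a Taylor expansion of $q^\circ$ at $\theta_n$. For large $n$,

$$\begin{aligned}
\sqrt{r_n/a_n}\;\Omega^{-1}q^\circ(\theta_{n+1})={}&X_n-h_n\Omega Y_n-h_n\Omega^{-1}A_n\xi_n\\
&+O\Big(h_n^2|X_n|+h_n\big(|e_n|+c_n^2+a_n+a_n|\hat g_n|^2\big)\Big).
\end{aligned}$$

The scale $\sqrt{r_n/a_n}$ changes by a factor $1+O(1/n)$ in one step, and $e^{h_nJ}=I+h_nJ+O(h_n^2)$. Together with (3), (5) and (8), this gives

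$$Z_{n+1}=\pi_D\big(e^{h_nJ}Z_n+\zeta_n+d_n\big),\qquad\zeta_n=(-h_n\Omega^{-1}A_n\xi_n,\ 0),\tag{15}$$

where almost surely, for every $\varepsilon>0$,

$$|d_n|=O\Big((h_n^2+n^{-1})(1+|X_n|)+h_nn^\varepsilon\sqrt{a_n}/c_n\Big).\tag{16}$$

*Attraction to $K$.* The sequence $W_n=e^{-t_nJ}Z_n$ satisfies (10) with $C_n=e^{-t_nJ}D$ and $v_n=e^{-t_{n+1}J}(\zeta_n+d_n)$. By (14) and (16), $d_n=o(h_n)$, so its contribution to (12) vanishes.

A window in (12) has $O(1/h_n)=o(n)$ steps. By Burkholder's inequality and (6), the maximum of the martingale contribution has $L^p$ norm $O(\sqrt{h_n}/c_n)$ for every $p$. This is a negative power of $n$, so Borel–Cantelli gives (12) almost surely. Proposition 3.3 and the invariance of $K$ yield

$$\operatorname{dist}(Z_n,K)\to0\quad\text{a.s.}\tag{17}$$

*The diffusion time scale.* Fix $T>0$. For large $n$, let $i=i(n)$ be the largest index with $\sum_{i\le k<n}h_k^2/c_k^2\ge T$. Since $0<\alpha-\eta-2\gamma<1$,

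$$n-i\sim Tc_n^2/h_n^2=o(n).$$

Give step $k$ the duration $h_k^2/c_k^2$, rescaled by a common factor tending to one so that the total duration is $T$. Choose the rotating frame that agrees with the original one at the terminal index:

$$W_k=O_kZ_k,\qquad O_k=e^{-(t_k-t_n)J},\qquad i\le k\le n.$$

This again satisfies (10), and $W_n=Z_n$. Let $U^n$ be the cumulative sum of the inputs $O_{k+1}(\zeta_k+d_k)$.

By (16) and (17), almost surely and for small $\varepsilon$,

$$\sum_{i\le k<n}|d_k|=O\Big(c_n^2+\frac{c_n^2}{nh_n^2}+\frac{n^\varepsilon c_n}{\sqrt{r_n}}\Big)\to0.$$

Let $S=\operatorname{diag}(I_m,-I_m)$. Since $\Omega^{-1}A_kA_k^T\Omega^{-1}\to I_m$, the conditional covariance of $\zeta_k$ is $(h_k^2/c_k^2)\big(\tfrac12\bar\sigma^2(I+S)+o(1)\big)$. Because $SJ=-JS$, that of $O_{k+1}\zeta_k$ is

$$\frac{h_k^2}{c_k^2}\Big(\frac{\bar\sigma^2}{2}\big(I+O_{k+1}^2S\big)+o(1)\Big).$$

The oscillating term averages out. Indeed,

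$$h_kO_{k+1}^2=-\tfrac12J^{-1}(O_{k+1}^2-O_k^2)+O(h_k^2),$$

and $h_k/c_k^2$ is eventually decreasing. Summation by parts bounds every partial sum of $(h_k^2/c_k^2)O_{k+1}^2$ in the window by $O(h_n/c_n^2+h_n)$, which tends to zero.

The predictable covariation of the martingale part therefore converges to $\tfrac12\bar\sigma^2\tau I$. Also $\sum_{i\le k<n}E|\zeta_k|^4=O(h_n^2/c_n^2)\to0$. By the martingale functional central limit theorem [18], $U^n$ converges in law to a Brownian motion $U$ with covariance $\tfrac12\bar\sigma^2I$.

The same hypotheses hold after conditioning on events in $\mathcal F_{i(n)}$ whose probabilities are bounded below. Hence in any subsequential limit $(z,U)$ of $(W_i,U^n)$, the two components are independent. Such limits exist, with $z\in K$, by (17).

*The limit law.* By the Skorokhod representation theorem, (17) and Proposition 3.4, every subsequential limit law of $Z_n$ is the law at time $T$ of reflected Brownian motion in $K$, started from some distribution on $K$. This is true for every $T$. Letting $T\to\infty$ and using the uniform convergence stated before Proposition 3.4, we conclude that the limit is uniform on $K$.

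*The limit points.* The preceding argument also applies after conditioning on any fixed event in $\mathcal F_k$ of positive probability. Let $\mathcal O$ be an open ball meeting $K$, and let $p_0=\operatorname{vol}(\mathcal O\cap K)/\operatorname{vol}(K)>0$. It follows that

$$P(Z_n\in\mathcal O\text{ infinitely often}\mid\mathcal F_k)\ge p_0\quad\text{a.s., for every }k.$$

By Lévy's zero-one law, this event has probability one. Taking a countable base of balls and using (17) completes the proof. $\square$

The set $K$ depends only on $AA^T$, $\lambda^*$ and $M$. The noise variance sets the speed at which $K$ is explored but has no effect on the limit.

### 3.4 *Sharpness of the Threshold*

The noise accumulated during one rotation has variance of order $h_n/c_n^2$. When this quantity diverges, the behavior changes completely.

**THEOREM 3.6** *Suppose that (C.1–C.4) hold and $\alpha-\eta<4\gamma$. Then, for each $j\le m$,*

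$$P(\lambda_{nj}\in\{0,M\})\to1,\qquad\frac1n\#\{k\le n:\lambda_{kj}=M\}\to\frac{\lambda_j^*}{M}\quad\text{in probability}.$$

*Proof* Write $y_k=q_j(\theta_k)$ and $\nu_n=a_n/c_n^2$. With probability tending to one, $\pi_\Theta$ is inactive for all $k\ge n/2$. On that event,

$$y_{k+1}-y_k=-a_k\nabla q_j(\theta_k)^T\xi_k+a_k\chi_k,\qquad|\chi_k|\le C\big(1+|\mu_k|^2+a_k|\hat g_k|^2\big).\tag{18}$$

The bound on $\chi_k$ has bounded expectation by Theorem 3.1(ii).

Fix $\delta\in(0,1)$ and sum (18) over the last $N=\lceil\delta/c_n^2\rceil=o(n)$ steps before $n$. By Markov's inequality, the contribution of $\chi_k$ exceeds $\delta^{3/4}\nu_n$ in absolute value with probability at most $C\delta^{1/4}+o(1)$. Conditionally on $\mathcal F_{n-N}$, the martingale contribution divided by $\nu_n$ is asymptotically normal, with variance $\delta\bar\sigma^2|\nabla q_j(\theta^*)|^2$. This normal law gives mass at most $C\delta^{1/4}$ to any interval of length $4\delta^{3/4}$. Therefore

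$$\limsup_nP\big(|y_n|\le\delta^{3/4}\nu_n\big)\le C\delta^{1/4}.$$

Next let $N'=\lceil4M/(\delta^{3/4}\nu_nr_n)\rceil$. Since $c_n^4/(a_nr_n)\to0$, we have $N'c_n^2\to0$. By (18) and Doob's inequality,

$$\max_{n-N'\le k\le n}|y_k-y_n|=O_P\big(a_n\sqrt{N'}/c_n+a_nN'\big)=o_P(\nu_n).$$

So with probability at least $1-C\delta^{1/4}-o(1)$, the values $y_k$ in this shorter window have one sign and satisfy $|y_k|\ge\delta^{3/4}\nu_n/2$. Then $\sum_{n-N'\le k<n}r_k|y_k|\ge M$, which forces $\lambda_{nj}\in\{0,M\}$. Letting $\delta\to0$ proves the first assertion. The second follows from the first and Theorem 3.1(iii). $\square$

## 4 Examples

Throughout this section the hypotheses of Theorem 3.5 are in force.

**One active constraint.** Here $K$ is the disc of radius $R=\min\{\lambda_1^*,M-\lambda_1^*\}$. Thus $\lambda_{n1}$ converges in distribution to the semicircle law with density

$$\frac{2}{\pi R^2}\sqrt{R^2-(\lambda-\lambda_1^*)^2},\qquad|\lambda-\lambda_1^*|\le R.$$

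If $M\ge2\lambda_1^*$, the limiting standard deviation is half the true multiplier, however small $\sigma>0$ may be. In that case, almost surely,

$$\liminf_n\lambda_{n1}=0,\qquad\limsup_n\lambda_{n1}=2\lambda_1^*,\qquad\limsup_n\sqrt{r_n/a_n}\,|q_1(\theta_n)|=|\nabla L(\theta^*)|.$$

**Rationally independent frequencies.** Let $u^{(1)},\dots,u^{(m)}$ be orthonormal eigenvectors of $\Omega$, and put $\varrho_k=\big((x^Tu^{(k)})^2+(y^Tu^{(k)})^2\big)^{1/2}$. If the eigenvalues are linearly independent over $\mathbb Q$, Kronecker's theorem turns (4) into

$$\sum_{k=1}^m|u_j^{(k)}|\,\varrho_k\le R_j,\qquad j=1,\dots,m.\tag{19}$$

In polar coordinates, Theorem 3.5 gives

$$Y_n\xrightarrow{\ dist\ }\sum_k\varrho_k\cos(\psi_k)\,u^{(k)}.$$

The angles $\psi_k$ are i.i.d. uniform and independent of the amplitudes. The amplitudes have density proportional to $\prod_k\varrho_k$ on the polytope (19).

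**Dependence on arithmetic.** Take $m=2$, $\lambda_1^*=\lambda_2^*=1$ and $M\ge2$. Let the active gradients be unit vectors with inner product $g$. If $g=0$, then $K$ is a product of two unit discs, and each multiplier has limiting variance $1/4$.

If instead $\sqrt{(1+g)/(1-g)}$ is irrational, then (19) reads $S_1+S_2\le1$, where $S_k=\varrho_k/\sqrt2$. The pair $(S_1,S_2)$ has density $24S_1S_2$ on this triangle, so $ES_k^2=1/5$. Each multiplier now has limiting variance $1/5$. Such values of $g$ occur arbitrarily close to zero, so the limit law is discontinuous in the problem data.

**The test problem of Wang and Spall.** In the example of [1, Section 4], $\lambda^*=(2,1,0)^T$ and the active gradients are $(2,1,4,-1)$ and $(1,1,5,-3)$. Hence

$$AA^T=\begin{pmatrix}22&26\\26&36\end{pmatrix},$$

with eigenvalues $29\pm5\sqrt{29}$. The frequency ratio is $(5+\sqrt{29})/2$, which is irrational. The eigenvectors are proportional to $(t,1)$ and $(1,-t)$, where $t=(5\sqrt{29}-7)/26\approx0.766$.

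The exponents used there are $(\alpha,\gamma,\eta)=(0.602,0.101,0.1)$. They satisfy (C.4) and $\alpha-\eta>4\gamma$. Take $M\ge4$ and put $S_k=|u_2^{(k)}|\varrho_k$. The second inequality in (19) is $S_1+S_2\le1$, and it implies the first. For algorithm (2) we obtain

$$\begin{pmatrix}\lambda_{n1}\\ \lambda_{n2}\end{pmatrix}\xrightarrow{\ dist\ }\begin{pmatrix}2+tS_1\cos\psi_1-t^{-1}S_2\cos\psi_2\\ 1+S_1\cos\psi_1+S_2\cos\psi_2\end{pmatrix},$$

with $(S_1,S_2)$ distributed as above. The limiting variances are $387/1690$ and $1/5$.

This statement is asymptotic. For these exponents $h_n/c_n^2$ decays only like $n^{-0.049}$, so we do not claim that it describes the 4000 iterations simulated in [1].

## 5 Conclusions and Remarks

Under (C.1–C.4), taking a full multiplier step at every SPSA iteration gives consistent parameter estimates. The multiplier estimates are inconsistent on both sides of the threshold $\alpha-\eta=4\gamma$. Above it they follow a marginal of the uniform law on $K$, and below it they switch between the clipping bounds.

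The update is still useful. The running mean of $\lambda_n$ is consistent, and so it estimates the exact-penalty threshold $\sum_j\lambda_j^*$, which [1] identifies as hard to obtain. Also, when $\alpha-\eta>4\gamma$, the constraint violation is almost surely $O(\sqrt{a_n/r_n})$, with an asymptotic constant that does not depend on the noise. This is of smaller order than the $1/r_n$ violation at the minimizer of the quadratically penalized cost.

We have not treated the critical case $\alpha-\eta=4\gamma$, where rotation and noise act on the same time scale. There we expect the limit to be the invariant law of an undamped version of the oscillator in [12]. Rates of convergence to the uniform law, the uncapped case $M=\infty$, and active constraints with zero multiplier also remain open.
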